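# ONE, TWO, OR UNBOUNDEDLY MANY: INDEX SETS IN THE ERROR BOUND FOR PERTURBED LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng's error bound for a linear program perturbed by $\epsilon$ times a separable function involves an index set that may change with $\epsilon$. We determine how far this dependence can be removed when all variables carry the same strictly convex differentiable kernel, with slope $-\infty$ at zero. If the right-hand side is not perturbed, then the number of index sets needed, in the worst case over all linear programs to which the bound applies, is one, two, or unbounded. We give a necessary and sufficient condition on the kernel for each case, and show that each occurs for a real-analytic kernel. If the right-hand side may be perturbed, the number is two when the derivative of the kernel satisfies a doubling condition, and is unbounded otherwise. The main step is a lower bound: for every kernel violating one condition on increments, and every $r$, we construct a linear program with $r$ constraints that needs at least $r/2$ index sets.

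## 1 Introduction

Let (P) be the linear program

$$\text{minimize } c^Tx \quad\text{subject to } Ax\le b,\ x\ge 0,$$

with $A\in\Re^{m\times n}$, feasible set $X$, and nonempty optimal set $S$. For $\epsilon>0$, let $(P^\epsilon)$ be the problem

$$\text{minimize } c^Tx+\epsilon\sum_{j=1}^n\varphi(x_j)\quad\text{subject to } Ax\le b^\epsilon,\ x\ge 0 .$$

Throughout, $\varphi$ is a *kernel*: it is strictly convex and continuously differentiable on $(0,\infty)$, its value at $0$ is its limit there (possibly $\infty$), and $\varphi'(\xi)\to-\infty$ as $\xi\downarrow0$. Familiar kernels are $-\ln\xi$, $\xi\ln\xi$, $1/\xi$ and $-\sqrt\xi$. We write

$$h:=-\varphi',\qquad g:=h^{-1}.$$

Thus $g(y)$ is defined for all large $y$, is continuous, and decreases strictly to $0$ as $y\to\infty$.

An *instance* consists of (P), a sequence $\Upsilon$ of positive scalars tending to zero, vectors $b^\epsilon\to b$, and a bounded sequence of optimal solutions $x^\epsilon$ of $(P^\epsilon)$, $\epsilon\in\Upsilon$. We require that $X$ contain a vector $\hat x>0$. We also require that $\sum_j\varphi(x_j)$, summed over the coordinates not identically zero on $S$, have a minimizer $x^*$ on $S$. The instance is *exact* if $b^\epsilon=b$ for all $\epsilon$. Put

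$$Z:=\{j:x_j^*=0\},\qquad E^\epsilon:=\sum_{j\notin Z}(x_j^\epsilon-x_j^*)\big(\varphi'(x_j^\epsilon)-\varphi'(x_j^*)\big).$$

Tseng [Tse99, Propositions 1 and 2] proved the following for every instance. The sequence $x^\epsilon$ converges to $x^*$, and there are $\rho,\tau>0$ such that, for each sufficiently small $\epsilon\in\Upsilon$, some $K\subseteq Z$ satisfies

$$x_j^\epsilon\le g(\rho/\epsilon)\ \ \forall j\in K,\qquad E^\epsilon+\|x^\epsilon_{Z\setminus K}\|\le\tau\big(\|b^\epsilon-b\|+\|x_K^\epsilon\|\big).\tag{1}$$

So the variables in $K$ vanish at the rate set by the kernel, and they control the rest of the error. Tseng's result allows a different function for each variable. He used two different functions to show that $K$ can depend on $\epsilon$, and asked what happens when the functions are identical. (If their slope at zero is finite, his set $K$ is empty and the question does not arise.)

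We answer this question for each kernel separately. Say that a family of subsets of $Z$ *suffices* for an instance if, for suitable $\rho,\tau$ and all small $\epsilon\in\Upsilon$, the set $K$ in (1) can be taken from the family. Let $\chi(\varphi)$ be the supremum, over exact instances of all dimensions, of the least size of a family that suffices. Define $\tilde\chi(\varphi)$ in the same way using all instances. Both numbers are determined by three conditions:

$$\limsup_{\xi\downarrow0}\frac{h(\xi)}{h(2\xi)}<\infty,\tag{C1}$$

$$\limsup_{y\to\infty}\frac{g(y)}{g(2y)}<\infty,\tag{C2}$$

$$\lim_{\delta\downarrow0}\ \liminf_{y\to\infty}\ \frac{g(\delta y)-g(y)}{g(y)-g(2y)}=\infty.\tag{C3}$$

Condition (C1) implies (C3), so the following table covers every kernel. It is proved in Propositions 1–4.

| Kernel | $\chi(\varphi)$ | $\tilde\chi(\varphi)$ |
|---|---|---|
| (C1) holds | $1$ | $2$ |
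| (C2) and (C3) hold, (C1) fails | $1$ | $\infty$ |
| (C3) holds, (C1) and (C2) fail | $2$ | $\infty$ |
| (C3) fails | $\infty$ | $\infty$ |

In particular, if one exact instance needs three index sets, then no fixed number of sets is enough for that kernel. Behind this is a dichotomy for the Lagrange multipliers of exact instances. Under (C3), the cluster points of the reduced costs have only two possible supports, both explicit. Without (C3), they can have arbitrarily many supports, no three of which share an index.

Earlier work gives sufficient conditions for a single set, since one set is enough in an exact instance whose multipliers converge (see Section 2). Such convergence is classical for the logarithm [McL80] and for the entropy [CoS94], whose exponential rate was later made explicit in [Wee18]. It has been proved for wider classes of kernels under regularity hypotheses [ACH97, IuM00, CFIM07]. The ill-behaved paths in [GGK05] and [BoP22] come from a nonlinear objective and from a specially built function of two variables, respectively. We know of no previous necessary and sufficient condition for a fixed $K$, and of no previous result restricting $\chi(\varphi)$ to three values.

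Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the sum of absolute values. We write $x_K$ for the subvector of $x$ indexed by $K$, with norm zero if $K=\emptyset$, and $\operatorname{supp}x$ for the set of indices of nonzero components. When several sequences are merged into one $\Upsilon$, we first thin them so that they are disjoint.

## 2 Reduced Costs of Perturbed Problem

Say that $K$ *works* along a subsequence of $\Upsilon$ if (1) holds with this $K$, and fixed $\rho,\tau$, for all small $\epsilon$ in the subsequence. A family suffices if and only if every subsequence of $\Upsilon$ has a further subsequence along which some member works. Necessity holds because the family is finite. Conversely, if the family does not suffice, choose $\epsilon_\nu<\nu^{-2}$ at which (1) fails for every member with $\rho=1/\nu$ and $\tau=\nu$. No member works along any subsequence of $\{\epsilon_\nu\}$.

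In the rest of this section the instance is exact. We assume $Z\neq\emptyset$, since otherwise $K=\emptyset$ is the only choice. Because $\hat x>0$ and the slope of $\varphi$ at zero is $-\infty$, we have $x^\epsilon>0$. Define the *reduced costs*

$$s_j^\epsilon:=\epsilon h(x_j^\epsilon),\qquad j\in Z,$$

which are positive for small $\epsilon$. By (1), there are $\rho_0,\tau_0>0$ such that, for small $\epsilon$,

$$E^\epsilon\le\tau_0\|x_Z^\epsilon\|,\qquad \|x_Z^\epsilon\|\le\tau_0\,g(\rho_0/\epsilon).\tag{2}$$

Also, $x_j^\epsilon\le g(\rho/\epsilon)$ is equivalent to $s_j^\epsilon\ge\rho$. Hence $K$ works along a subsequence if and only if, along it,

$$\liminf s_j^\epsilon>0\ \ \forall j\in K\qquad\text{and}\qquad\|x_Z^\epsilon\|=O(\|x_K^\epsilon\|).\tag{3}$$

Such a set is nonempty. If $s^\epsilon$ converges, each such set lies in the support of the limit, so that support alone suffices.

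The dual of (P) maximizes $-b^T\lambda$ subject to $\lambda\ge0$ and $c+A^T\lambda\ge0$. Let

$$D:=\{(c+A^T\lambda)_Z:\ \lambda\text{ is dual optimal}\}.$$

**Lemma 1** *In an exact instance with $Z\ne\emptyset$, the set $D$ is a polytope. Every subsequence of $\Upsilon$ has a further subsequence along which $s^\epsilon$ converges to a nonzero $s\in D$ and*

$$(d-s)^Tx_Z^\epsilon\le0\qquad\forall d\in D.\tag{4}$$

**Proof.** Let $\lambda$ be dual optimal and let $d=(c+A^T\lambda)_Z$. By complementarity, $c+A^T\lambda$ vanishes outside $Z$. Therefore

$$c^Tx-c^Tx^*=d^Tx_Z+\lambda^T(b-Ax)\ge d^Tx_Z\qquad\forall x\in X.\tag{5}$$

Taking $x=\hat x$ shows that the polyhedron $D$ is bounded.

Pass to a subsequence on which the set $I$ of rows active at $x^\epsilon$ is constant. The Karush–Kuhn–Tucker conditions give $\lambda^\epsilon\ge0$, supported in $I$, with $\epsilon h(x_j^\epsilon)=(c+A^T\lambda^\epsilon)_j$ for all $j$. Hence

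$$\sum_{j=1}^n\epsilon h(x_j^\epsilon)(\hat x_j-x_j^\epsilon)\le c^T(\hat x-x^\epsilon).$$

The terms with $j\notin Z$ tend to zero, and $\hat x_j-x_j^\epsilon\to\hat x_j>0$ for $j\in Z$. So $s^\epsilon$ is bounded, and we may assume $s^\epsilon\to s\ge0$.

Finitely generated cones are closed. Thus there is $\lambda\ge0$, supported in $I$, such that $c+A^T\lambda$ equals $s$ on $Z$ and zero elsewhere. Then $c^Tx^\epsilon=s^Tx_Z^\epsilon-b^T\lambda$. Letting $\epsilon\to0$ shows that $\lambda$ is dual optimal. Hence $s\in D$ and $c^Tx^\epsilon-c^Tx^*=s^Tx_Z^\epsilon$, which with (5) gives (4). Finally, some $K$ works along a further subsequence, so $s\ne0$ by (3). ∎

Let $F$ be the face of $D$ on which $\|d\|_1$ is largest, and let $K^*$ be the union of the supports of its elements. By Lemma 1, $K^*\neq\emptyset$. Fix $\bar d\in F$ with support $K^*$. Since $\|\bar d\|_1\ge\|s\|_1$, inequality (4) implies

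$$\bar d_j(x_j^\epsilon-\theta)\le\sum_{k\in Z}s_k(x_k^\epsilon-\theta)\qquad\text{for } j\in Z\text{ and }0\le\theta\le\min_{k\in Z}x_k^\epsilon.\tag{6}$$

## 3 Kernels for Which One or Two Index Sets Suffice

We first restate two of the conditions. Iterating (C1) shows that for each $M>1$ there is $\delta>0$ with $h(M\xi)\ge\delta h(\xi)$ for small $\xi$. Equivalently,

$$g(\delta y)\ge Mg(y)\qquad\text{for all large }y.\tag{7}$$

In particular, (C1) implies (C3).

Under (C3), for each $t>1$ and $M>0$ there is $\delta>0$ with

$$g(\delta y)-g(ty)\ge M\big(g(y)-g(ty)\big)\qquad\text{for all large }y.\tag{8}$$

To see this, let $l=\lceil\log_2t\rceil$ and choose $\delta$ so that the quotient in (C3) eventually exceeds $lM$. For $0\le i<l$ and large $y$,

$$lM\big(g(2^iy)-g(2^{i+1}y)\big)\le g(\delta2^iy)-g(2^iy)\le g(\delta y)-g(ty).$$

Summing over $i$ gives (8).

**Proposition 1** *Assume (C3), and consider an exact instance with $Z\neq\emptyset$. Every cluster point of $s^\epsilon$ has support $Z$ or $K^*$, and the family $\{Z,K^*\}$ suffices. If (C1) holds, then $\{Z\}$ suffices. If (C2) holds, then $\{K^*\}$ suffices.*

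**Proof.** Take a subsequence and a limit $s$ as in Lemma 1. Fix $\rho\in(0,\rho_0]$ smaller than every positive component of $s$. Fix $t>1$ with $t\rho>\max_ks_k$, and put $y=\rho/\epsilon$. Using (2), we have for small $\epsilon$

$$g(ty)\le x_k^\epsilon\le\tau_0g(y)\ \ \forall k\in Z,\qquad x_k^\epsilon\le g(y)\ \ \forall k\in\operatorname{supp}s.\tag{9}$$

If $\operatorname{supp}s=Z$, then $Z$ works by (3).

Otherwise, let $j$ be any index with $s_j=0$. For each $\delta>0$ we eventually have $x_j^\epsilon\ge g(\delta y)$, so (8) yields

$$\frac{x_j^\epsilon-g(ty)}{g(y)-g(ty)}\to\infty.\tag{10}$$

By (9) and by (6) with $\theta=g(ty)$, this quotient multiplied by $\bar d_j$ is at most $\|s\|_1$. Hence $\bar d_j=0$, which proves $K^*\subseteq\operatorname{supp}s$.

The numerator in (10) is at most $\tau_0g(y)$, so $g(ty)/g(y)\to1$. From (4) and (9),

$$\|\bar d\|_1\,g(ty)\le\bar d^Tx_Z^\epsilon\le s^Tx_Z^\epsilon\le\|s\|_1\,g(y).$$

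Thus $s\in F$, and so $\operatorname{supp}s=K^*$. Moreover, (9) now shows that the ratios between components of $x_Z^\epsilon$ are bounded. Hence $K^*$ works by (3). This proves that $\{Z,K^*\}$ suffices.

Under (C2), $g(y)/g(ty)$ is bounded whatever the support of $s$, so $K^*$ works in both cases. Under (C1), (2) and (7) give $\|x_Z^\epsilon\|\le g(\delta\rho_0/\epsilon)$ for some $\delta>0$, so $Z$ works along all of $\Upsilon$. ∎

When both doubling conditions fail, a second set is needed. The linear program below is a modification of the one in Tseng's example.

**Proposition 2** *If (C1) and (C2) both fail, then some exact instance with two variables needs two index sets.*

**Proof.** Consider

$$\text{minimize }2x_1+x_2\quad\text{subject to }2x_1-x_2\le0,\ x\ge0.$$

Here $S=\{0\}$. A feasible $x>0$ solves $(P^\epsilon)$ if

$$\epsilon h(x_1)=2+2\lambda,\qquad\epsilon h(x_2)=1-\lambda,\qquad\lambda\ge0,\qquad\lambda(2x_1-x_2)=0.$$

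Take $\xi\to0$ with $h(\xi)/h(2\xi)\to\infty$. The conditions eventually hold for

$$x=(\xi,2\xi),\qquad\epsilon=\frac4{h(\xi)+2h(2\xi)},\qquad\lambda=1-\epsilon h(2\xi).$$

Here $s_2^\epsilon\to0$, so a set that works along a subsequence must omit the index $2$.

Next take $y\to\infty$ with $g(y)/g(2y)\to\infty$. The conditions eventually hold for $x=(g(2y),g(y))$, $\epsilon=1/y$ and $\lambda=0$. Here $x_2/x_1\to\infty$, so a set that works along a subsequence must contain the index $2$. Merge the two sequences. ∎

## 4 A Lower Bound for the Remaining Kernels

We now show that every kernel violating (C3) has $\chi(\varphi)=\infty$. As the kernel is given, the linear program must be fitted to it. We first show that $g$ takes many very different shapes at different scales. We then build a dual polytope in which each shape selects its own vertex.

Call a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ a *profile* if $\psi(0)=\psi(0+)=0$ and

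$$\psi(t)=\lim_{\nu\to\infty}\big(\beta_\nu-\alpha_\nu g(ty_\nu)\big)\qquad\forall t>0\tag{11}$$

for some $y_\nu\to\infty$, $\alpha_\nu>0$ and $\beta_\nu\in\Re$. If $\psi$ is a profile, then so is $t\mapsto a\psi(a't)$ for $a,a'>0$. Limits of this kind are familiar from de Haan's theory of regular variation, and the maximization in Case 2 below is the device of Pólya peaks; see [BGT87, Chapters 2 and 3].

**Lemma 2** *Assume that (C3) fails. For every integer $r\ge2$ and every $C>1$, there are profiles $\psi_1,\dots,\psi_r$ and numbers $t_{ik}>0$ such that*

$$\psi_i(t_{ik})>C\,\psi_k(Ct_{ik})\qquad\forall i\ne k,\tag{12}$$

*with $\psi_i$ continuous at $t_{ik}$ and $\psi_k$ continuous at $Ct_{ik}$.*

**Proof.** We may ignore the continuity requirement. Indeed, if (12) holds with $2C$ at a point $t$, then it holds with $C$ throughout $[t,2t]$, and a monotone function has only countably many discontinuities.

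The quotient in (C3) increases as $\delta$ decreases. Since (C3) fails, there are $M>0$ and $y_\nu$, with $y_\nu/\nu\to\infty$, such that

$$u_\nu(t):=\frac{g(y_\nu)-g(ty_\nu)}{g(y_\nu)-g(2y_\nu)}\ge-M\qquad\forall t\ge1/\nu .$$

Each $u_\nu$ is continuous and increasing, with $u_\nu(1)=0$ and $u_\nu(2)=1$. Each is bounded above, because $g>0$. By Helly's selection theorem, we may assume that $u_\nu$ converges pointwise to a nondecreasing $u:(0,\infty)\to[-M,\infty]$. After adding the constant $-u(0+)\ge0$ to all these functions, we have

$$u(0+)=0,\qquad u_\nu\ge-M,\qquad 1\le u_\nu(2)=u(2)<\infty .$$

*Case 1: $u$ is finite, and for each $B>1$ there is $z\ge2$ with $u(Bz)\le2u(z)$.* Then $u$ is a profile. Choose $a>1$ so large that $C(4C)^ru(2C/a)<1$, and put

$$\psi_i(t):=(4C)^i\,u(t/a^i).$$

For $i<k$, take $t_{ik}=2a^i$. Then

$$C\psi_k(Ct_{ik})\le C(4C)^ru(2C/a)<1\le\psi_i(t_{ik}).$$

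For $i>k$, choose $z\ge2$ with $u(Ca^rz)\le2u(z)$, and take $t_{ik}=a^iz$. Then

$$C\psi_k(Ct_{ik})\le2C(4C)^ku(z)<(4C)^iu(z)=\psi_i(t_{ik}).$$

*Case 2: Case 1 does not hold.* Then either $u$ is eventually infinite, or there is $B>1$ with $u(Bz)>2u(z)$ for all $z\ge2$. Either way, there is $q>0$ such that $u(t)/t^q\to\infty$ as $t\to\infty$. We claim that for each $p\in(0,q]$ there is a profile $\omega_p$ with

$$\omega_p(1)=1,\qquad\omega_p(t)\le t^p\quad\forall t>0.$$

Since $u_\nu$ is continuous, bounded above and positive at $2$, the function $u_\nu(t)/t^p$ attains its maximum over $t\ge2$ at some $z_\nu$. These maxima tend to infinity, because $u(t)/t^p$ is unbounded on $[2,\infty)$. Hence $u_\nu(z_\nu)\to\infty$. Fix $t>0$. Treating $tz_\nu\ge2$ and $tz_\nu<2$ separately, we obtain for large $\nu$

$$-\frac M{u_\nu(z_\nu)}\le\frac{u_\nu(tz_\nu)}{u_\nu(z_\nu)}\le\max\Big\{t^p,\ \frac{u(2)}{u_\nu(z_\nu)}\Big\}.$$

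By Helly's theorem, a subsequence of the middle expression converges for all $t>0$. The limit lies between $0$ and $t^p$ and equals $1$ at $t=1$. It has the form (11), with $z_\nu y_\nu$ in place of $y_\nu$. This proves the claim.

Let $p_i=iq/r$. For a constant $T>0$, put

$$\psi_i(t):=e^{Tp_i^2/2}\,\omega_{p_i}\big(te^{-Tp_i}\big),\qquad t_{ik}:=e^{Tp_i}.$$

Then $\psi_i(t_{ik})=e^{Tp_i^2/2}$ and $\psi_k(t)\le t^{p_k}e^{-Tp_k^2/2}$. Therefore

$$C\psi_k(Ct_{ik})\le C^{1+q}\,e^{-T(p_i-p_k)^2/2}\,\psi_i(t_{ik}),$$

which gives (12) for large $T$. ∎

**Proposition 3** *Assume that (C3) fails. For every $r\ge2$ there is an exact instance, with $r$ rows in $A$, whose reduced costs have cluster points $d^1,\dots,d^r$ such that each index lies in at most two of their supports. Any family that suffices for this instance has at least $r/2$ members.*

**Proof.** Apply Lemma 2 with $C=4r$. Let $W:=\max_{i\ne k}t_{ik}\psi_i(t_{ik})$. Since $\psi_i(t_{ik})>0$, we can choose positive integers $n_{ik}$ with

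$$W\le n_{ik}\,t_{ik}\,\psi_i(t_{ik})\le2W.$$

We define $d^1,\dots,d^r$ block by block. For each ordered pair $(i,k)$ with $i\ne k$, create a block of $n_{ik}$ coordinates. On this block, $d^i$ has entries $t_{ik}$, $d^k$ has entries $Ct_{ik}$, and the other vectors vanish.

Next we equalize the sums. Let $\sigma_i$ be the sum of the entries of $d^i$ defined so far. Choose $\sigma>\max_i\sigma_i$ so that $\psi_i$ is continuous at $(\sigma-\sigma_i)/l$ for all $i$ and all positive integers $l$; this excludes only countably many values. Since $\psi_i(0+)=0$, we can fix $l$ with

$$(\sigma-\sigma_i)\,\psi_i\big((\sigma-\sigma_i)/l\big)\le W\qquad\forall i.$$

For each $i$, create $l$ further coordinates on which $d^i$ has entries $(\sigma-\sigma_i)/l$ and the other vectors vanish.

Let $Z$ be the set of all coordinates created. Each lies in one or two supports, $\|d^i\|_1=\sigma$ for all $i$, and $\psi_i$ is continuous at every component of $d^i$. With $\psi_i$ acting componentwise, we claim that

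$$\psi_i(d^i)^Td^i<\psi_i(d^i)^Td^k\qquad\forall k\ne i.\tag{13}$$

The block $(i,k)$ alone contributes at least $CW=4rW$ to the right side. On the left side, each block $(i,k')$ contributes at most $2W$. By (12), each block $(k',i)$ contributes

$$n_{k'i}\,Ct_{k'i}\,\psi_i(Ct_{k'i})<n_{k'i}\,t_{k'i}\,\psi_{k'}(t_{k'i})\le2W.$$

The equalizing coordinates contribute at most $W$. The left side is thus at most $4(r-1)W+W$, which proves (13).

Introduce one more variable $x_0$, and let (P) be

$$\text{minimize }x_0\quad\text{subject to }\ (d^i)^Tx_Z-x_0\le-1\ \ (i=1,\dots,r),\quad x\ge0.$$

It has a positive feasible point, and its only solution is $x_0=1$, $x_Z=0$. Its dual optimal set is the unit simplex, so $D$ is the convex hull of $d^1,\dots,d^r$.

On $X$ we have $x_0\ge1$ and $\|x\|=O(x_0)$. Since $\varphi$ has an affine minorant, the objective of $(P^\epsilon)$ is at least $x_0/2$ on $X$ for small $\epsilon$. So $x^\epsilon$ exists for small $\epsilon$, and comparison with a fixed positive feasible point shows that it stays bounded.

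Fix $i$, and let $y_\nu,\alpha_\nu,\beta_\nu$ represent $\psi_i$ as in (11). Apply Lemma 1 to the sequence $\epsilon=1/y_\nu$, obtaining a subsequence $\Upsilon_i$ and a limit $s\in D$. We show that $s=d^i$ by Minty's monotonicity argument [Min62].

Let $d\in D$ have all components positive. If $d_j>s_j$, then eventually $g(d_jy_\nu)\le x_j^\epsilon$. If $d_j<s_j$, then eventually $g(d_jy_\nu)\ge x_j^\epsilon$. Hence, by (4),

$$\sum_{j\in Z}(d_j-s_j)\,g(d_jy_\nu)\le(d-s)^Tx_Z^\epsilon\le0$$

for small $\epsilon\in\Upsilon_i$. All elements of $D$ have the same sum, so

$$\sum_{j\in Z}(d_j-s_j)\big(\beta_\nu-\alpha_\nu g(d_jy_\nu)\big)\ge0.$$

In the limit, $\psi_i(d)^T(d-s)\ge0$. Now let $d$ tend to $d^i$ along the segment from the average of $d^1,\dots,d^r$, which is a positive vector. By continuity, $\psi_i(d^i)^T(d^i-s)\ge0$. Since $s$ is a convex combination of $d^1,\dots,d^r$, (13) forces $s=d^i$.

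Merge $\Upsilon_1,\dots,\Upsilon_r$. By (3), a family that suffices contains a nonempty subset of $\operatorname{supp}d^i$ for each $i$. One such set can serve at most two values of $i$. ∎

The words "at most two" cannot be improved, because the supports of two cluster points $s,s'$ in an exact instance always meet. Suppose they were disjoint. Along a subsequence from Lemma 1 with limit $s$, every component of $x^\epsilon$ on $\operatorname{supp}s'$ would eventually exceed every component on $\operatorname{supp}s$. Then (4) with $d=s'$ would give $\|s'\|_1<\|s\|_1$, and symmetry would give the reverse inequality.

Propositions 1 and 3 (with $r=3$) also characterize (C3) in terms of the first inequality in (1) alone. The condition holds if and only if every exact instance with $Z\ne\emptyset$ has an index $j$ and a $\rho>0$ such that $x_j^\epsilon\le g(\rho/\epsilon)$ for all small $\epsilon\in\Upsilon$.

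## 5 The Case of a Perturbed Right-Hand Side

In any instance, a nonempty $K$ in (1) can be replaced by the index of a largest component of $x_K^\epsilon$, at the price of a larger $\tau$. Thus $n+1$ sets always suffice, and $n$ suffice in an exact instance. We show next that the bound $n+1$ is attained unless (C1) holds.

**Proposition 4** *If (C1) holds, then $\{\emptyset,Z\}$ suffices for every instance, and $\tilde\chi(\varphi)=2$. If (C1) fails, then for every $n$ some instance with $n$ variables needs $n+1$ index sets.*

**Proof.** Assume (C1), and let $K$ satisfy (1) at a small $\epsilon$. If $\|x_K^\epsilon\|\le\|b^\epsilon-b\|$, then (1) holds for the empty set with constant $2\tau+1$. Otherwise, by (7),

$$E^\epsilon+\|x_Z^\epsilon\|\le(2\tau+1)\|x_K^\epsilon\|\le(2\tau+1)\sqrt n\,g(\rho/\epsilon)\le g(\delta\rho/\epsilon)$$

for a fixed $\delta>0$. Then (1) holds for $Z$ with constants $\delta\rho$ and $2\tau+1$.

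For the lower bounds, consider

$$\text{minimize }\sum_jx_j\quad\text{subject to }\ x_j-x_{j+1}=0\ \ (j<n),\quad-x_1\le0,\quad x\ge0,$$

with each equation written as two inequalities. Here $S=\{0\}$. If the constraint $-x_1\le0$ is changed to $-x_1\le-g(\epsilon^{-1/2})$, then $x_j^\epsilon=g(\epsilon^{-1/2})$ for all $j$ and small $\epsilon$, and only $\emptyset$ can work. If $b^\epsilon=b$, then $\emptyset$ cannot work. Hence $\tilde\chi(\varphi)\ge2$ for every kernel.

Suppose (C1) fails. For each integer $\nu\ge2$ there is $\xi<1/\nu$ with $h(\xi)\ge\nu^\nu h(2\xi)>0$. Divide $[\xi,2\xi]$ into $\nu$ equal parts. One part $[\xi',\xi'']$ satisfies

$$h(\xi')\ge\nu h(\xi''),\qquad\xi''-\xi'\le\xi'/\nu.$$

Fix $i$. Put $x_i=\xi'$ and $x_j=\xi''$ for $j\ne i$, and let $\epsilon=n/\sum_jh(x_j)$. Change only the right-hand sides of the equations, so that $x$ becomes feasible. The feasible set is then a half-line in the direction $(1,\dots,1)$, and the derivative of the objective in that direction vanishes at $x$. So $x=x^\epsilon$.

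As $\nu\to\infty$, we have $\|b^\epsilon-b\|=o(\|x^\epsilon\|)$, which rules out $K=\emptyset$. We also have $\epsilon h(x_j^\epsilon)\le n/\nu$ for $j\ne i$, which rules out $j\in K$. Thus only $\{i\}$ can work along a subsequence. Merge these $n$ sequences with the one that requires $\emptyset$. ∎

## 6 Examples and Dependence on the Dimension

The logarithm, the entropy and the power kernels satisfy (C1).

Suppose $\ln h$ is convex near zero. Then its inverse $v\mapsto g(e^v)$ is convex for large $v$. Hence, for each positive integer $l$,

$$g(2^{-l}y)-g(y)\ge l\big(g(y)-g(2y)\big)\qquad\text{for large }y.$$

So (C3) holds and $\chi(\varphi)\le2$. For $\varphi(\xi)=e^{1/\xi}$, condition (C1) fails while $g(y)\sim1/\ln y$ satisfies (C2). This kernel belongs to the second row of the table.

For the third row, take

$$\varphi(\xi)=\sum_{k\ge1}\frac{e^{-(k!)^2\xi}}{k!},\qquad h(\xi)=\sum_{k\ge1}k!\,e^{-(k!)^2\xi}.$$

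As a sum of exponentials, $h$ is log-convex. For fixed $t>0$, we have $h(t/(k!)^2)/k!\to e^{-t}$. Indeed, the terms before the $k$th contribute at most $2/k$, and those after it at most $\sum_{q>k}qe^{-tq^2}$. Taking $t$ large shows that (C1) fails. Condition (C2) would give an $M$ with $h(M\xi)\le h(\xi)/2$ for all small $\xi$, and taking $t$ small contradicts this. Hence $\chi(\varphi)=2$.

For the last row, let $\varphi$ be the convex conjugate of $u\mapsto\sum_{k\ge1}(e^{u/k!}-1)$, a sum of exponential penalties. Then

$$g(y)=\sum_{k\ge1}\frac{e^{-y/k!}}{k!}.$$

Here $k!\,g(t\,k!)\to e^{-t}$, since the terms other than the $k$th contribute at most $2/k+\sum_{q\ge k}qe^{-tq}$. Along $y=k!$, the quotient in (C3) tends to $(e^{-\delta}-e^{-1})/(e^{-1}-e^{-2})<e$. Hence $\chi(\varphi)=\infty$. All of these kernels are real-analytic on $(0,\infty)$.

The number of variables in Proposition 3 depends on the kernel. Part (b) below shows that this is unavoidable. Part (a), which uses interpolation as in Tseng's example, shows that the upper bound $n$ for exact instances can be attained.

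**Proposition 5** *(a) There is a kernel such that, for every $n$, some exact instance with $n$ variables needs $n$ index sets.*

*(b) For every $n_0\ge1$ there is a kernel with $\chi(\varphi)=\infty$ such that one index set suffices for each exact instance with at most $n_0$ variables.*

**Proof.** (a) Let $c_j=4^{-j}$, with constraints $2x_j-x_{j+1}\le0$ for $j<n$. Then $S=\{0\}$. For integers $1\le i\le n$ and $\nu\ge2$, put $\bar x_j=\nu^{j-i}$ for $j\le i$ and $\bar x_j=2^{j-i}$ for $j\ge i$. Put

$$\lambda_j=(1-1/\nu)\sum_{l=j+1}^n2^{l-j-1}c_l\quad(i\le j<n),$$

and $\lambda_j=0$ otherwise. Then $\bar x$ is feasible and strictly increasing, and $\lambda$ is supported on its active rows. The numbers $s_j=c_j+2\lambda_j-\lambda_{j-1}$ satisfy

$$s_j=c_j\ \ (j<i),\qquad c_i\le s_i<2c_i,\qquad s_j=c_j/\nu\ \ (j>i),$$

so they are positive and strictly decreasing.

Enumerate the triples $(n,i,\nu)$. For each in turn, choose $\sigma,\epsilon>0$ and prescribe $h(\sigma\bar x_j)=s_j/\epsilon$ for all $j$. If $\sigma$ and $\epsilon$ decrease fast enough, the prescribed points lie on the graph of a continuous, strictly decreasing $h$ with $h(0+)=\infty$. Integrating $-h$ gives a kernel for which $x^\epsilon=\sigma\bar x$.

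Fix $n$ and $i$, and let $\nu\to\infty$. Then $s_j^\epsilon\to0$ for $j>i$, and $x_j^\epsilon=o(x_i^\epsilon)$ for $j<i$. By (3), a set that works along a subsequence has largest element $i$. Merging these $n$ sequences proves (a).

(b) Let $p=1/(3n_0^2)$. Choose $w>0$ on $[0,\infty)$ with $\ln w$ continuous and piecewise linear. Let its slopes be $-\frac12,p,-\frac12,p,\dots$ on consecutive intervals of lengths $1,1,2,2,3,3,\dots$. Since $p\le1/3$, $w$ is integrable. Take a kernel with

$$g(y)=\int_{\ln y}^\infty w(v)\,dv\qquad(y\ge1).$$

Then $g(2y)\ge g(y)/\sqrt2$, so (C2) holds. If $\ln y$ is the right endpoint of an interval of slope $p$ and length at least $\ln(1/\delta)$, then

$$g(\delta y)-g(y)\le w(\ln y)/p,\qquad g(y)-g(2y)\ge w(\ln y)/2.$$

So (C3) fails and $\chi(\varphi)=\infty$.

Consider an exact instance with $n\le n_0$ and $Z\neq\emptyset$. Let $t=2\|\bar d\|_1$, and fix $j$ with $\bar d_j\ge t/(2n)$. Take a subsequence and a limit $s$ as in Lemma 1, so that $\|s\|_1\le t/2$. Put $\theta=g(t/\epsilon)$ and $\mu=w(\ln(t/\epsilon))$. For $k\in Z$ and small $\epsilon$,

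$$x_k^\epsilon-\theta=\int_0^{\ln(t/s_k^\epsilon)}w\big(\ln(t/\epsilon)-v\big)\,dv,$$

and the integrand lies between $\mu e^{-pv}$ and $\mu e^{v/2}$. If $s_j=0$, then dividing (6) by $\mu$ and passing to the limit gives

$$\frac t{2np}\le2\sum_{k\in Z}\sqrt{ts_k}\le t\sqrt{2n}.$$

This contradicts $p\le1/(3n^2)$. Hence $s_j>0$ for every such limit. By (C2) and (2), $\|x_Z^\epsilon\|=O(\theta)=O(x_j^\epsilon)$. So the single set $\{j\}$ suffices. ∎

The classification above concerns all dimensions together. We do not know how to characterize the kernels for which one index set suffices in all exact instances of a prescribed dimension $n\ge3$.
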